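# The Two Smallest Singular Values and the Generalized Newton Method for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Newton method for the absolute value equation $Ax-|x|=b$ is studied when the singular values $\sigma_1\le\sigma_2\le\cdots\le\sigma_n$ of $A$ exceed 1. If $(\sigma_1^2-1)(\sigma_2^2-1)>36$, the method finds the solution from every starting point in $O(n)$ steps, with a constant depending only on $\sigma_1$ and $\sigma_2$. Conversely, for $n\ge3$, every list of singular values exceeding 1 with $(\sigma_1^2-1)(\sigma_2^2-1)<4$ belongs to an equation on which the method cycles. Thus $\sigma_1$ may be arbitrarily close to 1, and the size of $\sigma_2$ that then guarantees convergence is determined within a factor of 3. The constant 4 is exact for cycles of length three.

**Keywords:** absolute value equation, generalized Newton, singular values, cycling

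## 1. Introduction

This paper concerns the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

with $A\in R^{n\times n}$, $b\in R^n$ and $n\ge2$, and the generalized Newton iteration of Mangasarian [7]:

$$x^{i+1}=N(x^i),\qquad N(x)=(A-D(x))^{-1}b,\qquad D(x)=diag(sign(x)). \tag{2}$$

Let $\sigma_1\le\cdots\le\sigma_n$ be the singular values of $A$. Convergence of (2) was proved in [7] for $\sigma_1>4$, and a proof for $\sigma_1>1$ was left as an open problem. The bound 4 was lowered to 3 in [4, 1], which is the weakest condition on singular values that we have found in the literature. Other sufficient conditions involve the inverses $(A-D(x))^{-1}$ [7, 1], other norms of $A^{-1}$ [4], the spectral radius of $|A^{-1}|$ [5], or special matrix structure [5, 9].

The condition $\sigma_1>1$ does not suffice. The cyclic shift examples of [4] cycle with all singular values equal and arbitrarily close to 2. Cycles of the corresponding iteration for complementarity problems and convex quadratic programs appear in [2, 3].

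We ask what the other singular values must satisfy for convergence to hold at a given $\sigma_1>1$. Up to a constant factor, the answer depends on one number, the product of the two smallest eigenvalues of $A'A-I$:

$$\Pi=(\sigma_1^2-1)(\sigma_2^2-1). \tag{3}$$

In Section 2 we prove finite termination when $\sigma_1>1$ and $\Pi>36$. This covers every matrix with $\sigma_1>\sqrt7$, and also matrices for which $\|(A-D(x))^{-1}\|$ is arbitrarily large. The proof shows that the largest perimeter of a triangle formed by the remaining iterates must shrink. In Section 3 we construct a cycle for every list of $n\ge 3$ singular values with $\sigma_1>1$ and $\Pi<4$, however large $\sigma_3,\dots,\sigma_n$ are. We also show that 4 is exact for cycles of length three, that the order $n$ of the step count is optimal, and that the product condition has the right order for symmetric positive definite linear complementarity problems. Section 4 states what remains open.

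Our notation is as follows. A prime denotes transposition, $\|\cdot\|$ is the 2-norm, and $x_l$ is the $l$th component of $x$. **We assume throughout that $\sigma_1>1$.** The matrix $Q=A'A-I$ is then positive definite, with eigenvalues $\mu_j=\sigma_j^2-1$, and $\Pi=\mu_1\mu_2$. The AVE has a unique solution $\bar x$ [8, Proposition 4]. The map $N$ is well defined because

$$\|(A-D(x))v\|\ge(\sigma_1-1)\|v\|\quad\text{for all }x,v. \tag{4}$$

It takes finitely many values, and its only fixed point is $\bar x$. A *triangle* is any triple of points, possibly collinear or coincident. For a finite set $X$, $per(X)$ denotes the largest perimeter of a triangle with vertices in $X$.

## 2. Convergence of the Generalized Newton Method

For $x,y,z\in R^n$ define

$$J(x,y;z)=\{l:\ x_ly_l>0,\ x_lz_l\le0\},\qquad \psi(x,y;z)=4\sum_{l\in J(x,y;z)}(x_l-z_l)(y_l-z_l). \tag{5}$$

Both are symmetric in $x$ and $y$, and every term of the sum is positive. The set $J(x,y;z)$ is empty if $z=x$ or $z=y$. Our first lemma compares two Newton points without reference to the solution.

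**Lemma 1** *If $x=N(\hat x)$ and $y=N(\hat y)$, then*

$$(x-y)'Q(x-y)\le\psi(x,y;\hat x)+\psi(x,y;\hat y). \tag{6}$$

**Proof:** By (2), $A(x-y)=D(\hat x)x-D(\hat y)y$. The left side of (6) is therefore the sum over $l$ of

$$\big(sign(\hat x_l)x_l-sign(\hat y_l)y_l\big)^2-(x_l-y_l)^2. \tag{7}$$

If $x_ly_l\le0$, then (7) is nonpositive because $|x_l-y_l|=|x_l|+|y_l|$. If $x_l,y_l,\hat x_l,\hat y_l$ are all positive or all negative, then (7) is zero. Every other index belongs to $J(x,y;z)$ for $z=\hat x$ or $z=\hat y$. For such an index, (7) is at most

$$(|x_l|+|y_l|)^2-(x_l-y_l)^2=4x_ly_l\le4(x_l-z_l)(y_l-z_l).$$

Summing gives (6). ■

We next bound $\psi$ by Euclidean distances.

**Lemma 2** *Let $p$ be the perimeter of the triangle $x,y,z$. There is a vector $g$ in the span of $x-z$ and $y-z$, with $\|g\|\le1$, such that*

$$\psi(x,y;z)\le p\,(p-2\|x-y\|)\sum_{l\in J(x,y;z)}g_l^2\le p\,(p-2\|x-y\|). \tag{8}$$

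**Proof:** If $J(x,y;z)$ is empty, take $g=0$. Otherwise put $u=x-z$, $v=y-z$ and $h=\|v\|u+\|u\|v$. These vectors are nonzero, since $u_lv_l>0$ for some $l$. We have

$$p\,(p-2\|x-y\|)=(\|u\|+\|v\|)^2-\|u-v\|^2=2(\|u\|\|v\|+u'v)=\frac{\|h\|^2}{\|u\|\|v\|}.$$

Also $4\|u\|\|v\|u_lv_l\le h_l^2$ for every $l$. Hence (8) holds with $g=h/\|h\|$. ■

The product $\Pi$ enters through areas. For $Q=I$, the following inequality is the weighted inequality between the sides and the area of a triangle that is usually attributed to Oppenheim.

**Lemma 3 Weighted Area Inequality** *Let a triangle have side vectors $v^1,v^2,v^3$, with $v^1+v^2+v^3=0$, and perimeter $p$. Put $d_j=p-2\|v^j\|$, so that $d_j\ge0$ and $d_1+d_2+d_3=p$. Then for all positive $\omega_1,\omega_2,\omega_3$,*

$$\Big(\sum_{j=1}^3\omega_j\,(v^j)'Qv^j\Big)^2\ge\Pi\,(\omega_1\omega_2+\omega_2\omega_3+\omega_3\omega_1)\,p\,d_1d_2d_3. \tag{9}$$

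**Proof:** Let

$$V=[v^1\ \ v^2],\qquad \Omega=\begin{bmatrix}\omega_1+\omega_3&\omega_3\\ \omega_3&\omega_2+\omega_3\end{bmatrix}.$$

The sum in (9) is the trace of the positive semidefinite $2\times2$ matrix $\Omega^{1/2}V'QV\Omega^{1/2}$. Its square is thus at least $4\det\Omega\,\det(V'QV)$, where $\det\Omega=\omega_1\omega_2+\omega_2\omega_3+\omega_3\omega_1$.

Write $V=UB$, where $U$ has two orthonormal columns and $B$ is $2\times2$. By eigenvalue interlacing [6, Section 4.3], the eigenvalues of $U'QU$ are at least $\mu_1$ and $\mu_2$ respectively. Hence

$$\det(V'QV)=\det(U'QU)\det(V'V)\ge\Pi\det(V'V).$$

Finally, Heron's formula states that $4\det(V'V)=p\,d_1d_2d_3$. ■

We now apply the three lemmas to a triangle of largest perimeter.

**Lemma 4 Contraction of the Largest Perimeter** *Let $\Pi>36$ and define*

$$\tau=\min\Big\{1,\ \frac{\mu_1}{36}\Big(1-\big(36/\Pi\big)^{1/3}\Big)\Big\}>0. \tag{10}$$

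*If $X$ is a nonempty finite set with $N(X)\subseteq X$, then $per(N(X))\le per(X)/(1+\tau)$.*

**Proof:** Put $P=per(X)$, $p=per(N(X))$ and $\delta=P-p\ge0$. We must show that $\delta\ge\tau p$. This is clear if $\delta\ge p$, so assume that $\delta<p$. Then

$$P\le2p,\qquad P^2\le p\,(p+3\delta). \tag{11}$$

Choose a triangle of perimeter $p$ in $N(X)$. Use the notation of Lemma 3 for it, with $v^1$ a longest side.

The endpoints $x,y$ of the side $v^j$ are images under $N$ of points $\hat x,\hat y\in X$. The triangles $x,y,\hat x$ and $x,y,\hat y$ have their vertices in $X$, so their perimeters lie between $2\|v^j\|$ and $P$. Lemmas 1 and 2 give

$$(v^j)'Qv^j\le2P\,(P-2\|v^j\|)=2P\,(d_j+\delta),\qquad j=1,2,3. \tag{12}$$

Since $\|v^1\|\ge p/3$, the left side for $j=1$ is at least $\mu_1p^2/9$. With $P\le 2p$ this yields

$$d_j+\delta\ge d_1+\delta\ge\frac{\mu_1p}{36}>0. \tag{13}$$

Apply Lemma 3 with $\omega_j=1/(d_j+\delta)$. By (12) and (11),

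$$36P^2\ge\Pi\,p\,(p+3\delta)\prod_{j=1}^3\frac{d_j}{d_j+\delta}\ge\Pi\,P^2\Big(\frac{d_1}{d_1+\delta}\Big)^3.$$

Consequently $\delta\ge\big(1-(36/\Pi)^{1/3}\big)(d_1+\delta)$, and (13) gives $\delta\ge\tau p$. ■

Our main result follows. The step count uses the scarcity of geometrically decreasing subset sums, an idea taken from Radzik's analysis of Newton's method in fractional programming [10].

**Proposition 5 Global Finite Termination** *Let $\sigma_1>1$ and $(\sigma_1^2-1)(\sigma_2^2-1)>36$. Let $K$ be the least positive integer with $(1+\tau)^{K-1}\ge12/(\sigma_1-1)$, where $\tau$ is given by (10). Then, for every $b$ and every $x^0$, the iteration (2) reaches the solution of the AVE (1) in at most $Kn+1$ steps.*

**Proof:** The sets $X_i=\{x^k:k\ge i\}$ are finite, and $N(X_i)=X_{i+1}\subseteq X_i$. By Lemma 4,

$$per(X_{i+1})\le per(X_i)/(1+\tau). \tag{14}$$

These perimeters take finitely many values, so they are eventually zero. The iteration thus reaches a fixed point, which is $\bar x$. In particular, $\bar x\in X_i$ for all $i$.

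To count the steps, let $s_k$ be the sum of $\bar x_l^2$ over the indices with $x^k_l\bar x_l\le0$. From (4) and the identity

$$(A-D(x^k))(x^{k+1}-\bar x)=(D(x^k)-D(\bar x))\bar x \tag{15}$$

we get $\|x^{k+1}-\bar x\|\le2\sqrt{s_k}/(\sigma_1-1)$. The definition of $s_k$ also gives $\sqrt{s_k}\le\|x^k-\bar x\|$. With $r_i=\max_{k\ge i}\sqrt{s_k}$, it follows that

$$2r_i\le per(X_i),\qquad per(X_{i+1})\le\frac{12\,r_i}{\sigma_1-1}.$$

By (14) and the choice of $K$, we obtain $r_{i+K}\le r_i/2$.

Arrange the numbers $\bar x_l^2$ as $t_1\le\cdots\le t_n$, and put $T_j=t_1+\cdots+t_j$ and $T_0=0$. A subset sum $s$ of these numbers that lies in $(T_{j-1},T_j]$ must include some $t_l$ with $l\ge j$. Hence $2s>T_{j-1}+t_j=T_j$. Each $r_i^2$ is a subset sum, so each of these $n$ intervals contains at most one of the $n+1$ terms $r_0^2,r_K^2,\dots,r_{nK}^2$. Therefore $r_{nK}=0$, and $x^{nK+1}=\bar x$. ■

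**Remark 6** *Since $\sigma_2\ge\sigma_1$, Proposition 5 applies whenever $\|A^{-1}\|<1/\sqrt7$. It also applies far outside the range of the norm estimates in [7, 4, 1]. Suppose that the singular vectors for $\sigma_1$ are multiples of vectors $v,w$ with components $\pm1$, with $Av=\sigma_1w$. Then every Hölder norm of $A^{-1}$ is at least $1/\sigma_1$, and so is the spectral radius of $|A^{-1}|$. Moreover $\|(A-D)^{-1}\|=1/(\sigma_1-1)$ for the sign matrix $D$ with $Dv=w$. For $\sigma_1=1.01$ this last norm is 100, whereas [7, Lemma 6] requires less than $1/3$ and [1] requires less than $1/2$. Proposition 5 still gives termination if $\sigma_2\ge43$.*

## 3. Examples and Lower Bounds

We first show that the hypothesis of Proposition 5 cannot be weakened by more than a constant factor. In particular, no assumption on $\sigma_3,\dots,\sigma_n$ can make up for a small value of $\Pi$.

**Proposition 7 Cycling with Prescribed Singular Values** *Let $n\ge3$, and let $1<\sigma_1\le\cdots\le\sigma_n$ satisfy $(\sigma_1^2-1)(\sigma_2^2-1)<4$. There exist a matrix $A$ with exactly these singular values and a vector $b$ for which the iteration (2) has a cycle of length three. No point of the cycle has a zero component.*

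**Proof:** Let $n=3$ first. For parameters $\epsilon,\beta>0$, define $\gamma>0$ by

$$2\gamma^2=\sigma_1^2(1+\epsilon)^2-1-\epsilon^2, \tag{16}$$

and set

$$x^1=(-\epsilon,\,1,\,\gamma)',\qquad x^2=(1,\,-\epsilon,\,\gamma)',\qquad x^3=(\beta,\,\beta,\,-\epsilon\beta/\gamma)'.$$

Let $y^j=D(x^{j-1})x^j$, with $x^0=x^3$. Then

$$y^1=(-\epsilon,\,1,\,-\gamma)',\qquad y^2=(-1,\,-\epsilon,\,\gamma)',\qquad y^3=(\beta,\,-\beta,\,-\epsilon\beta/\gamma)'.$$

The points $x^j$ form a cycle of (2) if $Ax^j-y^j=b$ for $j=1,2,3$. Such a $b$ exists as soon as $Au=\tilde u$ and $Av=\tilde v$, where

$$\begin{array}{rcl}
u&=&x^1-x^2=(1+\epsilon)(-1,\ 1,\ 0)',\\
\tilde u&=&y^1-y^2=(1-\epsilon,\ 1+\epsilon,\ -2\gamma)',\\
v&=&2x^3-x^1-x^2=(2\beta-1+\epsilon,\ 2\beta-1+\epsilon,\ -2\gamma-2\epsilon\beta/\gamma)',\\
\tilde v&=&2y^3-y^1-y^2=(2\beta+1+\epsilon,\ -2\beta-1+\epsilon,\ -2\epsilon\beta/\gamma)'.
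\end{array} \tag{17}$$

We have $u'v=0$ and $\tilde u'\tilde v=-4\epsilon\beta+4\epsilon\beta=0$. By (16), $\|\tilde u\|=\sigma_1\|u\|$.

We now choose the parameters so that $\|\tilde v\|=\sigma_2\|v\|$. The formulas (16) and (17) define a continuous function $f(\epsilon,\beta)=\|\tilde v\|^2/\|v\|^2$ for all $\epsilon,\beta\ge0$, and

$$f(0,\beta)=\frac{(2\beta+1)^2}{(2\beta-1)^2+\mu_1}.$$

With $\beta_0=(2+\mu_1)/4$, the hypothesis $\mu_1\mu_2<4$ gives

$$f(0,0)=\frac1{\sigma_1^2}<\sigma_2^2<1+\frac4{\mu_1}=f(0,\beta_0).$$

Hence $f(\epsilon,0)<\sigma_2^2<f(\epsilon,\beta_0)$ for some small $\epsilon>0$. For this $\epsilon$ there is a $\beta\in(0,\beta_0)$ with $f(\epsilon,\beta)=\sigma_2^2$.

Let $w$ be a unit vector orthogonal to $u,v$, and let $\tilde w$ be a unit vector orthogonal to $\tilde u,\tilde v$. The matrix defined by $Au=\tilde u$, $Av=\tilde v$ and $Aw=\sigma_3\tilde w$ has singular values $\sigma_1,\sigma_2,\sigma_3$. Take $b=Ax^1-y^1$.

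For $n>3$, append the diagonal block $diag(\sigma_4,\dots,\sigma_n)$ to $A$, and put $b_l=\sigma_l-1$ and $x^j_l=1$ for $l\ge4$. ■

Because the cycle has no zero components, it does not depend on the convention $sign(0)=0$, and it persists under small changes of $A$ and $b$. No construction with a cycle of length three can improve the constant 4.

**Proposition 8 Exact Threshold for Cycles of Length Three** *Let $\sigma_1>1$. The iteration (2) has no cycle of length two. If it has a cycle of length three, then $\Pi\le4$.*

**Proof:** If $x=N(y)$ and $y=N(x)$, the right side of (6) vanishes, so $x=y$.

Let $x^1,x^2,x^3$ be distinct with $x^{j+1}=N(x^j)$, indices being taken modulo 3. Put $v^j=x^{j+1}-x^{j+2}$ and $J_j=J(x^{j+1},x^{j+2};x^j)$, and use the notation of Lemma 3. The sets $J_1,J_2,J_3$ are pairwise disjoint by (5).

Let $E$ be the orthogonal projector onto the span of $v^1$ and $v^2$. Its trace is at most 2, and every vector $g$ in its range with $\|g\|\le1$ satisfies $g_l^2\le E_{ll}$. The predecessors of $x^{j+1}$ and $x^{j+2}$ are $x^j$ and $x^{j+1}$, and the second contributes nothing to (6). Lemmas 1 and 2 therefore give

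$$0<(v^j)'Qv^j\le p\,d_j\sum_{l\in J_j}E_{ll}.$$

In particular $d_j>0$. With $\omega_j=1/(p\,d_j)$, the sum in (9) is at most the trace of $E$, while the right side of (9) equals $\Pi$. Hence $\Pi\le4$. ■

The number of steps in Proposition 5 must grow linearly with $n$, whatever the singular values are. The example is a weighted version of the cyclic shift used in [4].

**Proposition 9 Lower Bound on the Number of Steps** *For any $1<\sigma_1\le\cdots\le\sigma_n$ there is an AVE with these singular values for which the iteration (2), started at $x^0=0$, does not reach the solution in $n$ steps.*

**Proof:** Let $\Sigma=diag(\sigma_1,\dots,\sigma_n)$, and let $C$ be the cyclic permutation matrix with $(Cx)_j=x_{j+1}$ for $j<n$. Put $A=\Sigma C$, $\bar x=(\epsilon,\epsilon^2,\dots,\epsilon^n)'$ and $b=(A-I)\bar x$, where $\epsilon>0$. As in (15),

$$C(N(x)-\bar x)=G\,(D(x)-I)\bar x,\qquad G=(\Sigma-D(x)C')^{-1}. \tag{18}$$

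Since $v'(\Sigma-D(x)C')v>0$ for $v\ne0$, the diagonal of $G$ is positive. If the first nonpositive component of $x$ has index $j<n$, then (18) gives

$$N(x)_{j+1}\le-G_{jj}\epsilon^j+O(\epsilon^{j+1}).$$

Only finitely many matrices $G$ occur, and they do not depend on $\epsilon$. For small $\epsilon$ we thus have $N(x)_{j+1}<0$ for all such $x$. By induction, $x^i$ has a nonpositive component among its first $i+1$, for each $i\le n-1$. Then $(D(x^{n-1})-I)\bar x\ne0$, and $x^n\ne\bar x$ by (18). ■

Our last example concerns the linear complementarity problem (LCP)

$$z\ge0,\qquad w=Mz+q\ge0,\qquad z'w=0.$$

When 1 is not an eigenvalue of $M$, the substitution $x=(w-z)/2$ turns it into the AVE [8, 7]

$$(M-I)^{-1}(M+I)x-|x|=(M-I)^{-1}q. \tag{19}$$

Proposition 5 allows $M$ to have an arbitrarily large condition number, provided this is caused by one eigenvalue and the others are close enough to 1. Symmetry does not change the order of the closeness required.

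**Proposition 10 Symmetric Positive Definite LCPs** *Let $M$ be symmetric positive definite without the eigenvalue 1. Let $c_1\ge c_2$ be the two largest of the $n$ numbers $|\sqrt m-1/\sqrt m|$, where $m$ runs over the eigenvalues of $M$.*

*(i) If $c_1c_2<2/3$, then the iteration (2) for (19) terminates at the solution, for every $q$ and $x^0$.*

*(ii) There are such matrices of order 3, with $c_1$ arbitrarily large and $c_1c_2<10$, for which the iteration cycles for some $q$ and $x^0$.*

**Proof:** The singular values of the matrix in (19) are $\sigma=(m+1)/|m-1|>1$, and $\sigma^2-1=4/(\sqrt m-1/\sqrt m)^2$. Hence $\Pi=16/(c_1c_2)^2$, and (i) follows from Proposition 5.

For (ii), let $0<\epsilon\le1/6$, $h=(1,1,-\epsilon)'$, and

$$M=\begin{bmatrix}1&0&0\\0&1&3\epsilon\\0&3\epsilon&1\end{bmatrix}+\frac2{\epsilon^2}hh',\qquad q=\begin{bmatrix}-5\\-1\\8\epsilon\end{bmatrix}.$$

Here $\det(M-I)=-18\neq 0$. By interlacing, two eigenvalues of $M$ lie in $[1-3\epsilon,1+3\epsilon]$. By Weyl's inequalities the third lies in $[4/\epsilon^2,5/\epsilon^2]$. Thus $c_1\to\infty$ as $\epsilon\to0$, and $c_1c_2\le(\sqrt5/\epsilon)(3\sqrt2\,\epsilon)<10$.

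If $x$ has no zero component, then $N(x)=(w-z)/2$, where $w=Mz+q$, with $z_l=0$ for $x_l>0$ and $w_l=0$ for $x_l<0$. Putting $t=2h'z/\epsilon^2$, the equations $w=Mz+q$ read

$$w_1=z_1+t-5,\qquad w_2=z_2+3\epsilon z_3+t-1,\qquad w_3=z_3+3\epsilon z_2+\epsilon(8-t).$$

From the sign pattern $(+,+,+)$ we get $z=0$ and $w=q$, so the next pattern is $(-,-,+)$.

From $(-,-,+)$ we get $t=12/(4+\epsilon^2)\in(11/4,3)$. Then $z_1=5-t>0$, $z_2=1-t<0$ and $w_3=\epsilon(11-4t)<0$, so the next pattern is $(-,+,-)$.

From $(-,+,-)$ we get $t=(10+16\epsilon^2)/(2+3\epsilon^2)\in(5,16/3)$. Then $z_1=5-t<0$, $z_3=\epsilon(t-8)<0$ and $w_2>4-9\epsilon^2>0$. The pattern returns to $(+,+,+)$. ■

Table 1 illustrates Propositions 5 and 7. For each $\sigma_1\in(1,\sqrt3)$, the threshold for $\sigma_2$ above which (2) converges for all AVEs and all starting points lies between

$$\sqrt{1+\frac{4}{\sigma_1^2-1}}\qquad\text{and}\qquad\sqrt{1+\frac{36}{\sigma_1^2-1}}. \tag{20}$$

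The ratio of these bounds is less than 3.

Table 1. **The bounds (20), rounded outward. They hold for every $n\ge3$ and all $\sigma_3,\dots,\sigma_n$.**

| $\sigma_1$ | Some AVE cycles if $\sigma_2$ is at most | Every AVE is solved if $\sigma_2$ is at least |
|---|---|---|
| 1.5 | 2.04 | 5.46 |
| 1.1 | 4.47 | 13.14 |
| 1.01 | 14.14 | 42.34 |
| 1.0001 | 141.4 | 424.3 |

## 4. Conclusion

A convergence guarantee for the generalized Newton method can allow one singular value of $A$ to approach 1 from above. For $n\ge3$, a guarantee stated in terms of singular values must then require the next one to grow like $(\sigma_1-1)^{-1/2}$, and growth of this order suffices.

We have not determined the best constant for cycles of arbitrary length. Proposition 5 shows that the supremum of $\Pi$ over all cycling AVEs with $\sigma_1>1$ is at most 36, and the long cycles of [4] show that it is at least 9. Its exact value is open, as is the exact constant between 4 and 36 that applies as $\sigma_1\to1$. It would also be useful to know whether the factor $K$ in Proposition 5 can be replaced by one that depends on $\Pi$ alone.
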